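# On Oscillation and Approximate Stability of Shapley-like Payoffs in Large Peer-Assisted Services

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how unstable a large peer-assisted service can be when every coalition divides its cost reduction by the Shapley value. We use the model of Cho and Yi, with identical peers and non-increasing Lipschitz costs. They found an oscillating four-player example and asked what becomes of oscillation in large systems. We show that it survives, and we determine its worst-case strength for two providers. Call a coalition structure $\alpha$-stable if no coalition can multiply the payoff of each of its members by more than $\alpha$. For every $\alpha<(3+\sqrt5)/2$, we construct two providers that admit no $\alpha$-stable structure, either in the fluid limit or in any sufficiently large finite system. In the fluid limit this threshold is exact, since any two providers admit a $(3+\sqrt5)/2$-stable structure. Two further results concern the fluid limit with more providers. With four providers, the grand coalition and all separated structures can be simultaneously unstable by an arbitrarily large factor. Nevertheless, for any number of providers, some structure with at most one multi-provider coalition is $1024$-stable and achieves at least $1/11$ of the optimal cost reduction.

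## I. Introduction

A content provider can lower its distribution cost by letting users serve one another, but it must pay them for their help. Misra *et al.* [3] proposed dividing the saving by the Shapley value, and proved that this division lies in the core for one provider with a decreasing concave cost. With several providers, peers can change sides and providers can merge. The natural extension is the Aumann-Drèze (A-D) value [4], which applies the Shapley value inside each coalition.

Cho and Yi [1] derived the fluid limit of this value. They proved that the Shapley payoff can lie outside the core, and that a provider with a given set of peers prefers to exclude other providers. They also gave an example in which the coalition structure oscillates. That example has two unequal peers and a non-monotone cost reduction, so it lies outside their fluid model. They left the large-scale behavior open, and did so again in the journal version [2], which restores stability by switching to the $\chi$ value [12].

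Non-existence of stable structures is familiar in finite settings. Tutic [6] gave an example for the A-D value, and Pycia [7] characterized the sharing rules that guarantee stability on rich domains. Minimum size requirements, which also appear in our constructions, can destroy stability in college admissions [8]. These results do not say whether instability survives in a large population of identical peers, or whether the gains from deviating become negligible. To measure those gains we use the multiplicative relaxation of Fanelli, Monaco and Moscardelli [9]. Anshelevich and Sekar [10] obtain approximate stability for subadditive projects by designing the payments. Here the payment rule is fixed, and peers may be complements.

Let $\gamma=(1+\sqrt5)/2$, so that $\gamma^2=\gamma+1\approx2.618$. For identical peers and non-increasing Lipschitz costs, our contributions are the following.

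1) We answer the question of [1], [2]. With two providers, *every* coalition structure can be blocked by a coalition whose members all gain a factor arbitrarily close to $\gamma^2$. This holds in the fluid limit and in all sufficiently large finite systems (Theorem 1).

2) We prove that no two-provider example does better in the fluid limit: a $\gamma^2$-stable structure always exists (Theorem 2). No convexity or concavity is assumed.

3) For more providers in the fluid limit, we show that choosing between the grand coalition and a separated structure guarantees no finite factor (Theorem 3). Allowing one partial merger guarantees constant factors for both stability and efficiency, whatever the number of providers (Theorem 4).

Thus the instability found in [1] extends from the grand coalition to all structures, and from strict gains to constant-factor gains. In the fluid model, the extension to all structures cannot be pushed to unbounded gains.

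Section II describes the model. Sections III and IV treat two providers and many providers, respectively, and Section V concludes. The theorems are proved in the Appendix.

## II. Preliminaries

### A. Worth Function and Fluid A-D Payoff

There is a finite set $Z$ of providers and a unit mass of identical peers. Provider $p$ has cost $\widetilde\Omega_p(x)$ when assisted by mass $x$. We work with the cost reduction $f_p(x)=\widetilde\Omega_p(0)-\widetilde\Omega_p(x)$.

**Assumption 1** Each $f_p$ is non-decreasing and Lipschitz on $[0,1]$, with $f_p(0)=0$.

This assumption is in force throughout. We write $(T,x)$ for a coalition of the providers in $T$ and a set of peers of mass $x$, and $(p,x)$ if $T=\{p\}$. We call $x$ the *mass* of the coalition. Its worth is

$$V_T(x)=\max\Big\{\sum_{p\in T}f_p(y_p)\ \Big|\ \sum_{p\in T}y_p\le x,\ y_p\ge0\Big\},\qquad V_\emptyset=0 .$$

Let $S_u$ contain each member of $T$ independently with probability $u$. The fluid A-D payoffs of a provider $p\in T$ and of a peer are [1, Theorem 1]

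$$a_p^T(x)=\int_0^1\mathsf E\big[V_{S_u\cup\{p\}}(ux)-V_{S_u\setminus\{p\}}(ux)\big]du,\qquad w^T(x)=\int_0^1\mathsf E\big[V'_{S_u}(ux)\big]du. \tag{1}$$

We call $w^T(x)$ the *wage*, and write $a_p,w_p$ when $T=\{p\}$.

**Lemma 1 (Basic Properties)** For $x\in(0,1]$:

(i) $\sum_{p\in T}a_p^T(x)+xw^T(x)=V_T(x)$.

(ii) $w^T(x)\ge0$ and $0\le a_p^T(x)\le a_p(x)\le f_p(x)$.

(iii) $a_p(x)=x^{-1}\int_0^xf_p$ and $w_p(x)=a_p'(x)=x^{-2}\int_0^xtf_p'(t)dt$. Hence $a_p(x)$ and $x^2w_p(x)$ are continuous and non-decreasing.

(iv) If $|T|=2$, then $x^3w^T(x)$ is continuous and non-decreasing.

To see this, follow Owen's diagonal method [11] and put $G(u)=\mathsf E[V_{S_u}(ux)]$. This function is Lipschitz, and almost everywhere

$$G'(u)=x\,\mathsf E[V'_{S_u}(ux)]+\sum_{p\in T}\mathsf E\big[V_{S_u\cup\{p\}}(ux)-V_{S_u\setminus\{p\}}(ux)\big]. \tag{2}$$

Integration gives (i). Part (ii) follows from monotonicity and $0\le V_{S\cup\{p\}}-V_S\le f_p$, as in [1]. Substituting $t=ux$ in (1) gives (iii). For $T=\{p,q\}$, the same substitution gives $x^3w^T(x)=\int_0^x[t^2V_T'(t)+t(x-t)(f_p'(t)+f_q'(t))]dt$, which proves (iv).

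### B. Approximate Stability

A *coalition structure* is a finite partition of the providers and peers into coalitions. Null sets of peers are ignored. Peers without a provider are *idle* and earn zero, as does a provider without peers. A structure is *separated* if no coalition has two or more providers. The *grand coalition* is $(Z,1)$.

**Definition 1 ($\alpha$-Stable Coalition Structure)** Let $\alpha\ge1$. A coalition $\alpha$-*blocks* a structure if its A-D payoff gives each of its members strictly more than $\alpha$ times that member's current payoff. A structure is $\alpha$-*stable* if no coalition $\alpha$-blocks it.

For $\alpha=1$ this is the stability of Hart and Kurz [5], as used in [1, Definition 3]. For general $\alpha$ it is the improvement core of [9].

A blocking coalition must have a provider and positive mass. By Lemma 1, the provider in a coalition $(p,x)$ can gain only in a coalition of mass greater than $x$.

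Our examples use an early ramp and a late ramp,

$$J_s(x)=\min\{x/s,1\},\qquad K_s(x)=\max\{0,1-(1-x)/s\}.$$

Single-provider payoffs are linear in the cost reduction, and Lemma 1(iii) gives the following values.

| Cost reduction | Mass | Provider's payoff | Wage |
|---|---|---|---|
| $x$ | $x$ | $x/2$ | $1/2$ |
| $J_s$ | $x\ge s$ | $1-s/(2x)$ | $s/(2x^2)$ |
| $K_s$ | $1$ | $s/2$ | $1-s/2$ |

## III. Oscillation with Two Providers

### A. Instability of Every Coalition Structure

**Example 1 (Large-Scale Oscillation)** Let $Z=\{p,q\}$ and $b=\sqrt5-2$. For small $\theta>0$, put

$$f_p(x)=bJ_{\theta^3}(x)+(1-b)x,\qquad f_q(x)=K_{\theta^4}(x).$$

Each cost has two linear pieces. The cost of $p$ is convex, and that of $q$ is concave. In the finite version with $\eta$ peers, provider $i$ saves $\eta f_i(m/\eta)$ when assisted by $m$ peers, and a coalition assigns its peers optimally.

**Theorem 1 (Oscillation Survives at Large Scale)** Let $1\le\alpha<\gamma^2$. For every sufficiently small $\theta$, Example 1 has no $\alpha$-stable coalition structure. For each such $\theta$, the same holds in the finite version for all sufficiently large $\eta$.

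The proof is in Appendix A. It shows that myopic deviations never stop, even if players move only for a gain of factor $2.6$. One cycle runs as follows.

- When $q$ has all the peers, $p$ attracts a few of them with a high wage. This destroys the worth of $q$'s coalition.
- The other peers now earn nothing, so $p$ abandons its small group and recruits most of them at a wage near $1/\gamma^2$.
- Provider $q$ then wins everybody back with a wage near $1$.

Almost the whole population changes provider twice in each cycle, and the total cost reduction swings between $1$ and about $0.236$.

A merger does not stop the cycle. The grand coalition pays a wage near $0.382$, whereas $q$ alone pays nearly $1$. This also refutes the second assertion of [1, Theorem 3], that peers always earn less with one provider than with a larger set of providers. The argument given there omits the payoffs of the added providers. We do not use that assertion.

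### B. The Exact Threshold

**Theorem 2 (Tightness for Two Providers)** Every fluid game with two providers has a $\gamma^2$-stable coalition structure.

The proof is in Appendix B. By Theorems 1 and 2, $(3+\sqrt5)/2$ is the smallest factor of stability that can be guaranteed for two providers in the fluid model.

## IV. Approximate Stability with Many Providers

### A. Failure of Full Separation and Full Cooperation

The discussion in [1] centers on the grand coalition and on separated structures. With four providers, all of them can fail by any prescribed factor.

**Example 2 (Two Scales)** Let $Z=\{p_1,q_1,p_2,q_2\}$ and

$$f_{p_1}(x)=\theta^3J_{\theta^4}(x)+\theta^2x,\qquad f_{q_1}=\theta K_{\theta^5},\qquad f_{p_2}=J_{\theta^{12}},\qquad f_{q_2}=K_{\theta^{13}}.$$

**Theorem 3 (Neither Extreme Suffices)** For every $\alpha\ge1$ and all sufficiently small $\theta>0$, neither the grand coalition nor any separated structure is $\alpha$-stable in the fluid game of Example 2.

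The proof is in Appendix C. The first pair of providers destabilizes every separated structure, and the second pair destabilizes the grand coalition.

### B. One Partial Merger Suffices

One might expect that adding further pairs would make every structure unstable by an unbounded factor. This is impossible.

**Theorem 4 (A Universal Constant)** Every fluid game, with any finite number of providers, has a $1024$-stable coalition structure in which at most one coalition has several providers and the total worth is at least $V_Z(1)/11$.

The proof is in Appendix D, and the constants are not optimized. We first find a price at which the providers' demands for small groups of peers add up to a constant fraction of the population, or else use price zero. This controls deviations that need few peers. A deviation that needs many peers is then either prevented by well-paid peers who refuse to join, or valuable enough to support a merged coalition.

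## V. Concluding Remarks

Large populations do not remove oscillation under the A-D payoff, even with identical peers and only two providers. They do, in the fluid limit, always admit a structure from which the gain of any deviation is bounded by a constant. The best constant is $(3+\sqrt5)/2$ for two providers. Over all numbers of providers it lies between that value and $1024$, and its exact value remains open. Theorems 2 and 4 assert existence only. We have not shown that myopic deviations reach the structures they provide.

## Appendix

### A. Proof of Theorem 1

Take $\theta\le1/2$. The choice of $b$ gives $(1-b)/2=\gamma^{-2}$ and $(1+b)/2=\gamma^2b$.

We first show that $V_Z=f_p$. Assigning mass $y\le1-\theta^4$ to $q$ produces nothing. If $1-\theta^4<y\le x$, then the bounds $t\le f_p(t)\le t/\theta^3$ give

$$f_q(y)+f_p(x-y)\le1-(1-y)(\theta^{-4}-\theta^{-3})\le y\le f_p(x).$$

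So $V_Z=f_p$. Since $f_q(ux)=0$ for $u\le1-\theta^4$, formula (1) yields

$$a_q^Z(x)=\int_0^1(1-u)f_q(ux)du\le\theta^8,\qquad w^Z(x)=w_p(x)+\int_0^1u(1-u)f_q'(ux)du\le w_p(x)+\theta^4. \tag{3}$$

Consider any structure. Let $x$ be the mass of the coalition containing $p$, whether or not it contains $q$.

**Case $x\le\theta^4$.** Provider $p$ earns at most $f_p(\theta^4)\le\theta$. A peer outside its coalition earns at most $2$, because a coalition of $q$ alone has worth at most $1$, and has worth zero unless its mass exceeds $1/2$. Form $(p,\theta^3)$ from these outside peers. It pays $p$ at least $b/2$ and has wage at least $b/(2\theta^3)$.

**Case $\theta^4<x\le\theta$.** Provider $p$ earns at most $b+\theta$. All peers outside its coalition earn zero, since they are too few for $q$. Form $(p,1-\theta)$ from them. Its wage is positive, and its payoff to $p$ tends to $(1+b)/2=\gamma^2b$ as $\theta\to0$.

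**Case $x>\theta$.** Outside peers again earn zero. By (3), $q$ earns at most $\theta^8$ and every peer earns at most $\gamma^{-2}+b\theta/2+\theta^4$. The coalition $(q,1)$ pays $\theta^4/2$ to $q$ and has wage $1-\theta^4/2$.

Since $\alpha<\gamma^2$, for small $\theta$ the indicated coalition $\alpha$-blocks in each case, with a positive margin independent of the structure.

Now fix such a $\theta$ and consider $\eta$ peers, dividing worths and provider payoffs by $\eta$. The identity $V_Z=f_p$ still holds. In a coalition with $m$ peers, provider $i$ receives $\frac1{m+1}\sum_{j=0}^mf_i(j/\eta)$ if it is the only provider. If the other provider $i'$ is present, it receives

$$\frac1{m+1}\sum_{j=0}^m\Big[(1-u_j)f_i(j/\eta)+u_j\big(f_p(j/\eta)-f_{i'}(j/\eta)\big)\Big],\qquad u_j=\frac{j+1}{m+2}.$$

Indeed, in a random order the number $j$ of peers preceding $i$ is uniform, and given $j$, provider $i'$ precedes $i$ with probability $u_j$.

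These sums differ from the integrals in (1) by $O(1/m)$, because the integrands are Lipschitz. The wage is determined by efficiency. Hence all payoffs converge to their fluid values as $\eta\to\infty$, uniformly over $m/\eta\ge\theta^4$.

The bounds on current payoffs in the first two cases hold exactly in the finite game, and coalitions of worth zero still pay zero. Every other estimate concerns a coalition of mass at least $\theta^4$. Thus the same coalitions, with their numbers of peers rounded down, $\alpha$-block for all large $\eta$. ∎

### B. Proof of Theorem 2

Let $\alpha=\gamma^2$, and suppose that no structure is $\alpha$-stable. Below, "block" means $\alpha$-block, and $i,j$ denote the two providers in either order.

Consider the maximum of $w_p,w_q,w^Z$ over $[1/2,1]$. If it is zero, both cost reductions vanish and every structure is stable. We may therefore rescale so that it equals $\alpha$. Then:

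$(\ast)$ *A blocking coalition of mass at least $1/2$ contains no peers who currently earn at least $1$.*

**Step 1: Merged structures.** Let $y\ge0.68$. From (1),

$$a_i(1/2)=\int_0^{1/2}(1-2t)f_i'(t)dt,\qquad a_i^Z(y)\ge\int_0^1(1-u)f_i(uy)du=\int_0^y\tfrac12(1-t/y)^2f_i'(t)dt .$$

For $t\le1/2$ and $\sigma=t/0.68$, we have

$$1-2t=1-1.36\sigma\le1.309(1-\sigma)^2\le\tfrac\alpha2(1-t/y)^2.$$

The first inequality holds because $1.309\sigma^2-1.258\sigma+0.309$ has negative discriminant. Thus $a_i(1/2)\le\alpha a_i^Z(y)$.

By Lemma 1, no coalition of mass at most $1/2$ blocks the structure consisting of $(Z,y)$ and idle peers. Any larger coalition contains peers of $(Z,y)$. Since some coalition blocks, $(\ast)$ gives

$$w^Z(y)<1\qquad\text{for }0.68\le y\le1. \tag{4}$$

By Lemma 1(iv), $w^Z<1.36^3<\alpha$ on $[1/2,0.68]$. So the maximum wage is attained by a single provider. Name the providers so that $w_q(1-d)=\alpha$ for some $d\in[0,1/2]$.

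**Step 2: Separated structures.** With $\sup\emptyset=0$, define

$$z_i=\sup\{x\in(0,1]: w_i(x)>\alpha\}\le\tfrac12,\qquad x_i=\sup\{x\in(0,\tfrac12]: w_i(x)\ge1\}.$$

Suppose that $y\ge1/2$ and $w_i(y)\ge1$, and consider the structure $\{(i,y),(j,1-y)\}$. A blocking coalition containing $i$ would have mass greater than $y\ge1-y$. It would therefore contain peers of $i$, contrary to $(\ast)$. So the structure is blocked by some $(j,z)$ with $z>1-y$. This coalition contains peers of $i$, whence $w_j(z)>\alpha$. We have proved

$$y\ge\tfrac12\ \text{ and }\ w_i(y)\ge1\quad\Longrightarrow\quad1-y<z_j. \tag{5}$$

In particular $w_i(1/2)<1$, so $x_i<1/2$.

If $z_i>0$, Lemma 1(iii) gives $w_i(x)\ge\alpha z_i^2/x^2\ge1$ on $[z_i,\gamma z_i]$. This interval cannot contain $1/2$, so it lies below $1/2$. The integral of $\alpha z_i^2/x^2$ over it is $z_i$. Hence

$$\gamma z_i\le x_i<\tfrac12,\qquad a_i(x_i)\ge z_i, \tag{6}$$

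and these bounds are trivial if $z_i=0$.

By (5) and the definition of $x_i$, we have $w_i<1$ on $(x_i,1-z_j]$. Also $w_i\le\alpha=1+\gamma$ on $[1-z_j,1]$. Since $a_i'=w_i$,

$$a_i(t)-a_i(s)\le t-s+\gamma\max\{0,\,t-1+z_j\}\qquad\text{for }x_i\le s\le t\le1. \tag{7}$$

If $x_i>0$, then $w_i(x_i)\ge1$. By $(\ast)$, a coalition blocking $\{(i,x_i),(j,1-x_i)\}$ has mass at most $1-x_i$. It cannot contain $j$, so it contains $i$. Therefore

$$x_i>0\quad\Longrightarrow\quad a_i(1-x_i)>\alpha a_i(x_i). \tag{8}$$

**Step 3: The payoff of $p$.** By (5) and (6), $d<z_p\le x_p$ and $z_p<1/(2\gamma)<0.32$. So (4) applies to $y=1-d$. Using Lemma 1,

$$y>yw^Z(y)\ge f_q(y)-a_q(y)-a_p(y)=\alpha y-a_p(y).$$

That is,

$$a_p(1-d)>\gamma(1-d). \tag{9}$$

**Step 4: The contradiction.** Suppose first that $z_q\le x_p$. By (8), and by (7) on $[x_p,1-x_p]$, we have $\gamma a_p(x_p)<1-2x_p$. Applying (7) on $[x_p,1-d]$ then gives

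$$a_p(1-d)<\frac{1-2x_p}{\gamma}+(1-d-x_p)+\gamma(x_p-d)=\gamma(1-d)-d-\frac{x_p}\gamma,$$

which contradicts (9).

Suppose instead that $z_q>x_p$. Put $s=\gamma z_q$, so that $x_p<s\le x_q<1/2$ and $d<z_q$. We show that $\{(p,s),(q,1-s)\}$ is $\alpha$-stable.

For $p$, (7) and (9) give

$$a_p(s)>\gamma(1-d)-\big[1-d-s+\gamma(z_q-d)\big]=\gamma-1+d\ge1/\gamma .$$

Also $a_p(1)-a_p(s)\le1-s+\gamma z_q=1$ by (7). Thus $a_p(1)<(1+\gamma)a_p(s)=\alpha a_p(s)$.

For $q$, (8) and (6) give $a_q(1-s)\ge a_q(1-x_q)>\alpha z_q$. By (7) and (6),

$$a_q(1)-a_q(1-s)\le s+\gamma z_p\le\gamma z_q+x_p<\alpha z_q .$$

Thus $a_q(1)<2a_q(1-s)$.

No coalition pays provider $i$ more than $a_i(1)$, so neither provider can belong to a blocking coalition. The structure is $\alpha$-stable, a contradiction. ∎

### C. Proof of Theorem 3

Take $\theta\le1/3$. For each structure in question, we exhibit a coalition whose members all receive positive payoffs that are at least $c/\theta$ times their current ones, for an absolute constant $c>0$.

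First consider a separated structure, and let $x$ be the mass of the coalition of $p_1$.

**Case $x\le\theta^5$.** Provider $p_1$ earns at most $2\theta^4$. Among the four providers' coalitions and the idle peers, one group has mass at least $1/5$. Its worth is at most $1$, so its wage is at most $5$. Form $(p_1,\theta^4)$ from this group. It pays $p_1$ at least $\theta^3/2$ and has wage at least $1/(2\theta)$.

In the remaining two cases, the coalitions of $q_1$ and $q_2$ have worth zero.

**Case $\theta^5<x\le\theta$.** Provider $p_1$ earns at most $2\theta^3$. Either peers of mass at least $1/3$ earn zero, or $p_2$ has mass at least $1/3$ and pays a wage of at most $9\theta^{12}/2$. Form $(p_1,1/3)$ from those peers. It pays $p_1$ at least $\theta^2/6$ and has wage at least $\theta^2/2$.

**Case $x>\theta$.** The peers of $p_1$ earn at most $\theta^2$. The peers of $p_2$ either have mass at most $\theta^5/2$ or earn at most $2\theta^2$. So we can form $(q_1,1-\theta^5/2)$ from peers earning at most $2\theta^2$. Its worth is $\theta/2$, of which $q_1$ receives a positive amount no larger than $\theta^6$. Its wage is therefore at least $\theta/4$.

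Now consider the grand coalition. Together, $p_1$ and $q_1$ save at most $2\theta$. Also $f_{p_2}(y)+f_{q_2}(1-y)\le1$ for all $y$. Hence:

- $V_S(u)\le1+2\theta$ always;
- $V_S(u)\ge1$ if $p_2\in S$ and $u\ge\theta^{12}$;
- $V_S(u)\le2\theta$ if $p_2\notin S$ and $u\le1-\theta^{13}$.

By (1), $a_{p_2}^Z(1)\ge(1-2\theta)(1-2\theta^{12})\ge1-3\theta$. Lemma 1 then gives $w^Z(1)\le5\theta$.

The marginal contribution of $q_2$ is zero for $u\le1-\theta^{13}$. For larger $u$, it is at most $2\theta$ when $p_2$ is present. It is at most $1$ when $p_2$ is absent, which has probability at most $\theta^{13}$. Thus $a_{q_2}^Z(1)\le3\theta^{14}$. The coalition $(q_2,1)$ pays $\theta^{13}/2$ to $q_2$ and has wage at least $1/2$. ∎

### D. Proof of Theorem 4

We use three lemmas. In a given structure, $A_p$ denotes the payoff of provider $p$.

**Lemma 2 (A Test for Stability)** A structure is $\alpha$-stable if

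$$f_q(y)\le\alpha(A_q+Wy) \tag{10}$$

for every provider $q$ and all $W\ge0$, $y>0$ such that the peers earning at most $W$ have mass at least $y$.

*Proof.* Suppose that $(T,x)$ $\alpha$-blocks, and let $W$ be the highest current wage among its peers. By Lemma 1(i), $V_T(x)>\alpha(\sum_{q\in T}A_q+Wx)$. Summing (10) over an allocation attaining $V_T(x)$ gives the opposite inequality. ∎

**Lemma 3 (Guarantees inside a Coalition)** For a coalition $(T,x)$, let $G(u)=\mathsf E[V_{S_u}(ux)]$. Then:

(a) $xw^T(x)\ge\frac14V_T(x)-G(1/4)$.

(b) $f_q(y)\le a_q^T(x)+2yV_T(x)/x$ for $q\in T$ and $0<y\le x$.

*Proof.* (a) The sum in (2) equals $u^{-1}\mathsf E\sum_{p\in S_u}[V_{S_u}(ux)-V_{S_u\setminus\{p\}}(ux)]$. Removing a provider from an optimal allocation loses at most its own saving, so this is at most $G(u)/u$. Hence the non-negative function $P(u)=x\mathsf E[V'_{S_u}(ux)]$ satisfies $P(u)/u\ge(G(u)/u)'$. It follows that

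$$xw^T(x)=\int_0^1P(u)du\ge\frac14\int_{1/4}^1\frac{P(u)}u\,du\ge\frac14G(1)-G(1/4).$$

(b) Put $h=y/x$ and $H(u)=\mathsf E[V_{S_u\setminus\{q\}}(ux)]$. For $u\ge h$, assign mass $y$ to $q$ and couple the random sets so that $S_{u-h}\subseteq S_u$. This gives $\mathsf E[V_{S_u\cup\{q\}}(ux)]\ge f_q(y)+H(u-h)$. Therefore

$$a_q^T(x)\ge\int_h^1\big[f_q(y)+H(u-h)-H(u)\big]du=(1-h)f_q(y)+\int_0^hH-\int_{1-h}^1H.$$

Both $H$ and $f_q(y)$ lie in $[0,V_T(x)]$, which proves (b). ∎

For a price $\mu\ge0$, define

$$g_p(\mu)=\max_{0\le y\le1/4}\big(f_p(y)-\mu y\big),$$

and call any maximizer a *demand* at price $\mu$. If $y>0$ is such a demand, then $\int_0^ytf_p'(t)dt=\int_0^y(f_p(y)-f_p(t))dt\ge\mu y^2/2$. So for $4/3\le R\le1/y$, Lemma 1(iii) gives

$$a_p(Ry)\ge f_p(y)/4,\qquad w_p(Ry)\ge\mu/(2R^2). \tag{11}$$

**Lemma 4 (Choice of Prices)** There exist $\lambda\ge0$, a set $F\subseteq Z$, and, for each $p$, a price $\mu_p\ge\lambda$, a demand $z_p$ at price $\mu_p$, and a demand $y_p\ge z_p$ at some price at least $\lambda$, with the following properties. Here $g_p=g_p(\lambda)$ and $L(M)=\{p:\mu_p<M\}$.

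(P1) $f_p(z_p)\ge g_p/4+\lambda z_p$ and $f_p(y_p)\ge g_p/4+\lambda y_p$.

(P2) $\lambda+\sum_{p\in L(M)}g_p\le M$ for all $M\ge\lambda$.

(P3) $g_p\le\lambda/4$ for $p\in F$, and $y_p=z_p$ for $p\notin F$.

(P4) $\sum_pz_p\le1/4$ and $\sum_py_p\le1/2$. If $\lambda>0$, then $\sum_py_p\ge1/4$.

*Proof.* Let $y_p^-(\mu)$ and $y_p^+(\mu)$ be the smallest and largest demands. They are the negatives of the right and left derivatives of the convex function $g_p(\cdot)$, whose definition makes sense for all real $\mu$. Thus they are non-increasing, and $y_p^+$ is upper semicontinuous with right limit $y_p^-$. Both vanish for large $\mu$, as does $g_p(\mu)$, because $f_p$ is Lipschitz.

Let $\tau_p\ge0$ be the unique solution of $g_p(\tau_p)=\tau_p/4$. Let $h_p(\pi)$ be the smallest $\mu\ge\pi$ with $g_p(\mu)=g_p(\pi)/2$. Define

$$D(\mu)=\sum_{p:\,\tau_p\le\mu}y_p^+(\mu)+\sum_{p:\,\tau_p>\mu}y_p^-(h_p(\tau_p)).$$

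This function vanishes for large $\mu$. It is upper semicontinuous, since $y_p^+(\tau_p)\ge y_p^-(h_p(\tau_p))$. Let $\lambda$ be the largest $\mu\ge0$ with $D(\mu)\ge1/4$, or $0$ if there is none. Set

$$F=\{p:\tau_p\le\lambda\},\qquad\pi_p=\max\{\lambda,\tau_p\},\qquad\mu_p=h_p(\pi_p),\qquad z_p=y_p^-(\mu_p).$$

Initially, take $y_p=y_p^-(\lambda)\ge z_p$ for $p\in F$, and $y_p=z_p$ otherwise. The sum of these numbers is $\lim_{\mu\downarrow\lambda}D(\mu)\le1/4$. If $\lambda>0$, raise the $y_p$ with $p\in F$ to $y_p^+(\lambda)$ one at a time, stopping as soon as the sum is at least $1/4$. This happens because $D(\lambda)\ge1/4$. Each step adds at most $1/4$, which proves (P4).

For $p\in F$, we have $g_p\le g_p(\tau_p)=\tau_p/4\le\lambda/4$, which gives (P3).

For $p\notin F$, we have $g_p\le g_p(\tau_p)+\tau_p/4=2g_p(\tau_p)$. So for every $p$,

$$g_p/4\le g_p(\pi_p)/2=g_p(\mu_p)=\int_{\pi_p}^{\mu_p}y_p^+(\mu)d\mu. \tag{12}$$

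Now $f_p(z_p)=g_p(\mu_p)+\mu_pz_p$ for all $p$, and $f_p(y_p)=g_p+\lambda y_p$ for $p\in F$. This proves (P1).

Finally, $y_p^+(\mu)$ is a summand of $D(\mu)$ whenever $\mu\ge\pi_p$. Summing (12) over $L(M)$ gives $\frac14\sum_{p\in L(M)}g_p\le\int_\lambda^MD\le(M-\lambda)/4$, which is (P2). ∎

We now construct the structure. For $T\subseteq Z$, put

$$x_T=1-\tfrac43\sum_{p\notin T}z_p\ge\tfrac23,\qquad g(T)=\lambda+\sum_{p\in T}g_p .$$

Call a set $T$ *admissible at level* $M>0$ if

$$T\supseteq L(M),\qquad g(T)\le\tfrac32M,\qquad V_T(x_T)\ge2M .$$

**Case A: Some set is admissible.** For fixed $T$, the upper constraints on $M$ are $M\le V_T(x_T)/2$ and $M\le\mu_p$ for $p\notin T$. There are finitely many sets, so there is a largest level $M$ at which some $T$ is admissible. Fix these $T$ and $M$. Form $(T,x_T)$ and the coalitions $(p,\frac43z_p)$ for $p\notin T$.

By (11) and (P1), each $p\notin T$ has $A_p\ge g_p/16$, and its peers earn at least $\mu_p/4\ge M/4$. (If $z_p=0$, then $g_p=0$ by (P1), and $p$ has no peers.)

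For $S\subseteq T$, the definition of $g_p$ gives $V_S(x_T/4)\le\sum_{p\in S}g_p+\lambda/4$. Hence $G(1/4)\le g(T)/4$, and Lemma 3(a) gives $w^T(x_T)\ge M/8$. Thus every peer earns at least $M/8$.

Fix a provider $q$. Put $e=0$ if $q\in T$, and $e=g_q$ otherwise, so that $e\le16A_q$. For $M'>3M+2e$, let $T'=T\cup\{q\}\cup L(M')$. Since $\lambda\le\frac32M<M'$, (P2) gives $g(T')\le\frac32M+e+M'\le\frac32M'$. By the maximality of $M$,

$$V_{T'}(x_{T'})<2M'. \tag{13}$$

The set $T$ is nonempty. Taking $q\in T$ and $M'\downarrow3M$ in (13) shows that $V_T(x_T)\le6M$.

Now let $q,W,y$ be as in Lemma 2. Then $M\le8W$ and $\lambda\le12W$.

- If $y\le1/4$ and $q\notin T$, then $f_q(y)\le g_q+\lambda y\le16A_q+12Wy$.
- If $y\le1/4$ and $q\in T$, Lemma 3(b) gives $f_q(y)\le A_q+18My\le A_q+144Wy$.
- If $y>1/4$, take any $M'>24W+2e$. The peers of providers outside $T'$ earn at least $M'/4>W$, so $y\le x_{T'}$. By (13), $f_q(y)<2M'$. Letting $M'$ decrease gives $f_q(y)\le48W+4e\le192Wy+64A_q$.

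So (10) holds with $\alpha=1024$.

For the total worth, take $M'>M+\frac23\sum_{p\notin T}g_p$. Then $g(Z)\le\frac32M'$, but $Z$ is not admissible at level $M'$. Hence $V_Z(1)<2M'$. Letting $M'$ decrease and using (P1),

$$V_Z(1)\le2M+\tfrac43\sum_{p\notin T}g_p\le V_T(x_T)+\tfrac{16}3\sum_{p\notin T}f_p(z_p).$$

The structure therefore has worth at least $\frac3{16}V_Z(1)$.

**Case B: No set is admissible.** Split $F$ into two groups as follows. Take its members in non-increasing order of $\mu_p$, and add each to a group whose current sum of $z_p$ is smallest. By induction, after each step the two sums differ by at most the largest $z_p$ added so far. Let $F_1$ be a group with the larger sum of $y_p$.

For any $M$, the set $F\setminus L(M)$ is an initial segment of this order. Let $Q$ consist of one member of this segment with the largest $z_p$, or be empty if the segment is empty. Then

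$$\sum_{p\notin L(M)\cup Q}z_p\le2\sum_{p\notin L(M)\cup F_1}z_p,\qquad\sum_{p\in Q}g_p\le\lambda/4, \tag{14}$$

where the second bound is (P3).

Form a separated structure by giving mass $Ry_p$ to each $p\in F_1$, and mass $\max\{R,8/3\}z_p$ to every other $p$. We choose $R$ as follows. At $R=4/3$, the total mass is at most $\frac43(\sum y_p+\sum z_p)\le1$. If $\lambda=0$, use this value and leave the remaining peers idle. If $\lambda>0$, then (P3), (P4) and the choice of $F_1$ give

$$\sum_{p\in F_1}y_p+\sum_{p\notin F_1}z_p\ge\tfrac18. \tag{15}$$

The total mass at $R=8$ is then at least $1$, and we choose $R\in[4/3,8]$ to make it exactly $1$.

By (11) and (P1), every provider has $A_p\ge g_p/16$, every peer earns at least $\lambda/128$, and the peers of each $p\notin F_1$ earn at least $\mu_p/128$.

Let $q,W,y$ be as in Lemma 2, so that $\lambda\le128W$. If $y\le1/4$, then $f_q(y)\le g_q+\lambda y\le16A_q+128Wy$.

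If $y>1/4$, take any $M>128W+2g_q$ and put $T=L(M)\cup Q\cup\{q\}$. The peers of providers outside $L(M)\cup F_1$ earn more than $W$. Hence, by (14),

$$y\le1-\tfrac83\sum_{p\notin L(M)\cup F_1}z_p\le x_T .$$

Also, (P2) and (14) give $g(T)\le M+\lambda/4+g_q\le\frac32M$. Since $T$ is not admissible, $f_q(y)\le V_T(x_T)<2M$. Letting $M$ decrease gives

$$f_q(y)\le256W+4g_q\le1024Wy+64A_q .$$

So (10) again holds with $\alpha=1024$.

Finally, $Z$ is not admissible at any level $M>\frac23g(Z)$, so $V_Z(1)\le\frac43g(Z)$. By (P1), and by (15) when $\lambda>0$, the structure has worth at least

$$\tfrac14\sum_pg_p+\tfrac18\lambda\ \ge\ \tfrac18g(Z)\ \ge\ \tfrac3{32}V_Z(1)\ \ge\ \tfrac1{11}V_Z(1).$$

In both cases, Lemma 2 shows that the structure is $1024$-stable. ∎
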